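# EFFICIENCY OF MAXIMUM LIKELIHOOD FOR ALL DIFFERENTIABLE LINEAR FUNCTIONALS IN A CLASS OF CIRCULAR MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat F_n$ be the maximum likelihood estimator of a mixing distribution $F_0$ on the circle. We assume that the kernel smooths by a fixed order $\beta>1$ and varies slowly under rotations, and that $F_0$ has a positive density of Sobolev smoothness greater than $1/2$. Then $\int a\,d\hat F_n$ is asymptotically normal and efficient for every continuous $a$ with a finite information bound. The convergence is uniform over every class of such functions for which a tight Gaussian limit exists. For all bounded $a$, differentiable or not, the estimator attains the rate of the local modulus of continuity. The number $1/2$ cannot be lowered. The results extend to wrapped normal, wrapped Cauchy and von Mises errors when the density is positive and $C^2$. For Laplace errors on the real line and compactly supported $F_0$, efficiency holds for the differentiable functionals supported where the density is positive and smooth.

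## 1. Introduction

We observe a sample $X_1,\dots,X_n$ from a distribution $P$ with $\mu$-density $p_0=p_{F_0}$, where
$$p_F(x)=\int k(x,y)\,dF(y),\qquad F\in\Lambda .$$
The kernel $k$ is known, and $\Lambda$ consists of all distributions of the latent variable $Y$. Write $P_n$ for the empirical distribution and $\hat F_n$ for a measurable maximizer of $\int\log p_F\,dP_n$ over $\Lambda$. Our subject is the estimator $\hat\theta_n=\int a\,d\hat F_n$ of $\theta_0=\int a\,dF_0$.

Following Van de Geer (1997), put $A^*b(y)=\int k(x,y)b(x)\,d\mu(x)$. For continuous $a$, call the functional *differentiable* if
$$A^*b=a\quad\text{for some } b\in L_2(P).\tag{1.1}$$
In the models of Section 2, (1.1) is necessary for regular estimation at rate $\sqrt n$, and the smallest variance of a solution is the information bound (Van der Vaart (1991)).

Van de Geer suggested that maximum likelihood might find the best solution by itself. Her proof requires much more than (1.1). In particular, the best solution must have the form $E(h(Y)|X)$ with a bounded direction $h$. If the kernel smooths by $\beta$ derivatives, this asks for about $2\beta$ derivatives of $a$, whereas (1.1) asks for $\beta$. Extra regularity of the functional is also assumed by Geskus and Groeneboom (1999) for interval censoring, and by Nickl (2007) and Söhl (2015) for other nonparametric likelihood estimators. Scricciolo (2019) describes the difficulties for Laplace errors. Zhang and Volgushev (2026) obtain the rate $\sqrt n$ for all $b\in L_2(P)$ in Gaussian and Poisson mixtures with finitely supported $F_0$, where the whole fitted density converges at that rate.

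We show that (1.1) alone is enough in a class of models where the fitted density converges more slowly. The latent variable lives on the circle, the kernel has order $\beta>1$ and varies slowly under rotations, and $F_0$ has a positive density with more than half a derivative in $L_2$. Under these conditions, the single untuned estimator $\hat F_n$

- is efficient for every differentiable functional;
- satisfies the uniform central limit theorem whenever the tight Gaussian limit exists;
- attains the local two-point rate for every bounded $a$.

For each of these kernels, the first property fails at some positive density that is Hölder continuous of every order below $1/2$.

Here is the idea. Up to $o_{\mathbf P}(n^{-1/2})$ in $L_2$, the fitted density is a projection of white noise on a convex set. Projections are contractions, so all differentiable functionals fluctuate on the scale $n^{-1/2}$. The whole difficulty is to show that the *bias* of the fitted density is $o(n^{-1/2})$ in $L_2$. To do so, we solve the problem and a slightly rotated copy of it with the same noise. The difference of the two gradient functions is nonnegative on the support of one solution and nonpositive on the support of the other. If neither support has long gaps, this difference has many zeros, and that forces the bias to be small. Conversely, a small bias rules out long gaps. Together the two implications improve any bound on the bias, provided the smoothness exceeds $1/2$.

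The closest precedent that I know of concerns isotonic regression, where Banerjee, Durot and Sen (2019) and Dai, Song, Barber and Raskutti (2020) show that the bias is of smaller order than the error. Their arguments use the explicit form of that estimator, which has no analogue here. Several ingredients come from elsewhere. Comparison with a translate is Nirenberg's (1955) method in elliptic regularity. Lemma 2.4 is an elementary case of the inequalities of Narcowich, Ward and Wendland (2005). The role of the bias for least squares over convex sets is emphasized by Kur, Putterman and Rakhlin (2023). For kernel estimators with a suitable bandwidth, efficiency in deconvolution is proved by Söhl and Trabs (2012), and limit theorems beyond Donsker classes by Giné and Nickl (2008).

Section 2 contains the conditions, the main theorem and its proof. Section 3 discusses the conditions and shows that the smoothness threshold is sharp. Section 4 gives examples, including analytic errors and a model on the real line.

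## 2. Asymptotic normality

The latent variable takes values in $\mathbb T=\mathbb R/\mathbb Z$. The sample space is $\mathcal X=\mathbb T\times\{1,\dots,J\}$, and $\mu$ is Lebesgue measure on each of these $J$ circles. Derivatives, rotations $\tau_sg=g(\cdot-s)$ and Fourier multipliers act on each circle separately. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of Lebesgue $L_2$. The constants $c,C>0$ may change from line to line, and depend neither on $n$ nor on $s$.

For a function or measure $g$ on $\mathbb T$ with Fourier coefficients $c_m(g)$, let
$$\|g\|_{(r)}^2=\sum_m(1\vee|m|)^{2r}|c_m(g)|^2 .$$
This is the norm of the Sobolev space $H^r$. Omitting $m=0$ gives the seminorm $|g|_{(r)}$. Fix a smooth even function $\eta$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $S_j$ multiply $c_m$ by $\eta(m/2^j)$, and put $D_0=S_0$, $D_j=S_j-S_{j-1}$. These operators are uniformly bounded on $L_1$ and $L_\infty$. Finally, $K\nu=\int k(\cdot,y)\,d\nu(y)$ for a finite signed measure $\nu$.

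**Condition 1** *(degree of ill-posedness). For some $\beta>1$ and all $\nu$,*
$$c\|\nu\|_{(-\beta)}\le\|K\nu\|\le C\|\nu\|_{(-\beta)} .\tag{2.1}$$

**Condition 2** *(regularity of the kernel). The kernel is continuous, $\int k(x,y)\,dy>0$ for all $x$, and uniformly in $x,y,j,s$,*
$$\|D_jk(\cdot,y)\|_1+\|D_jk(x,\cdot)\|_1\le C2^{-j\beta},\qquad \|k(x+s,\cdot)-k(x,\cdot)\|_1\le C|s| .\tag{2.2}$$

**Condition 3** *(behaviour under rotations). For all $\nu$ and $s$,*
$$\|(\tau_sK\tau_{-s}-K)\nu\|\le C|s|\,\|\nu\|_{(-\beta)} .\tag{2.3}$$

**Condition 4** *(the mixing density). For some $\gamma>1/2$, $F_0$ has a density $f_0\in H^\gamma$ with $\min f_0>0$.*

Under these conditions $f_0$ is continuous, and $p_0$ is positive and Lipschitz. By duality, (2.1) says that (1.1) holds if and only if $a\in H^\beta$.

Let $\mathcal T$ be the closure in $L_2(\mu)$ of $\{p_0^{-1/2}K\nu:\nu(\mathbb T)=0\}$. For $a\in H^\beta$ there is a unique $z_a\in\mathcal T$ with
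$$\langle z_a,p_0^{-1/2}K\nu\rangle=\int a\,d\nu\qquad\text{whenever }\nu(\mathbb T)=0 .\tag{2.4}$$
The function $b_a=p_0^{-1/2}z_a$ is the efficient influence curve. It is centered, and has the smallest variance among the solutions of $A^*b=a-\theta_0$.

For bounded measurable $a$, define the local modulus of continuity by
$$\omega_a(r)=\sup\Big\{\Big|\int a\,d(F-F_0)\Big|:\ F\in\Lambda,\ d(F)\le r\Big\},\qquad d(F)^2=\int\frac{(p_F-p_0)^2}{p_0}\,d\mu .$$

**Theorem 2.1.** *Suppose that Conditions 1–4 hold.*

*(i) For every $a\in H^\beta$,*
$$\hat\theta_n-\theta_0=\int b_a\,d(P_n-P)+o_{\mathbf P}(n^{-1/2}).\tag{2.5}$$

*(ii) Let $\mathcal F\subset H^\beta$. If the centered Gaussian process with covariance $\int b_ab_{a'}\,dP$ has a tight version in $\ell^\infty(\mathcal F)$, then $\{\sqrt n\int a\,d(\hat F_n-F_0):a\in\mathcal F\}$ converges weakly to it.*

*(iii) Let $T>0$. If $\mathcal C_n\subset\Lambda$ are convex sets on which $d(F)\ge T/\sqrt n$, then, in outer probability,*
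$$\limsup_n\mathbf P(\hat F_n\in\mathcal C_n)\le e^{-T^2/2}.\tag{2.6}$$
*In particular, for every sequence of bounded measurable functions $a_n$,*
$$\limsup_n\mathbf P\Big(\Big|\int a_n\,d(\hat F_n-F_0)\Big|>\omega_{a_n}(T/\sqrt n)\Big)\le2e^{-T^2/2}.\tag{2.7}$$

By (i), the assumption in (ii) is also necessary for convergence to a tight limit. Inequality (2.6) resembles Csiszár's (1984) bound for the empirical measure.

The rate in (2.7) is optimal in the two-point sense of Donoho and Liu (1991) and Cai, Low and Xia (2013). Convexity gives $\omega_a(Tr)\le T\omega_a(r)$ for $T\ge1$. On the other hand, if $d(F)\le n^{-1/2}$, the likelihood ratio of the sample has second moment at most $e$. By Cauchy–Schwarz, any estimator then errs by at least $\omega_a(n^{-1/2})/3$ with probability at least $1/5$, either under $F_0$ or under some such $F$.

We prepare the proof with five lemmas. Throughout,
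$$\epsilon=n^{-1/2},\qquad\delta_n=n^{-\beta/(2\beta+1)}\log n ,$$
and we assume without loss of generality that $\gamma<2/3$. For a random variable $\xi$, the notation $\xi\preceq r$ means that $(E|\xi|^p)^{1/p}\le C_pr$ for every $p\ge1$.

**Lemma 2.2.** *For all $F,G\in\Lambda$ and all arcs $I$,*
$$\|p_F'\|_1\le C,\qquad\|(p_F-p_G)'\|_1\le C\|p_F-p_G\|^{1-1/\beta},\tag{2.8}$$
$$|F(I)-F_0(I)|\le C\|p_F-p_0\|^{2/(2\beta+1)},\tag{2.9}$$
$$\|p_F-p_0\|_\infty\le C\|p_F-p_0\|^{2/3}.\tag{2.10}$$

*Proof.* For $u=p_F$ or $u=p_F-p_G$, Bernstein's inequality and (2.2) give
$$\|u'\|_1\le C\sum_j2^j\min(\|u\|,2^{-j\beta}).$$
This proves (2.8).

Put $\nu=F-F_0$ and $h=\|K\nu\|^{2/(2\beta+1)}$. Mollifying indicators of arcs, we find $\psi^-\le1_I\le\psi^+$ with $\int(\psi^+-\psi^-)\,dF_0\le Ch$ and $\|\psi^\pm\|_{(\beta)}\le Ch^{1/2-\beta}$. Since $F$ is a positive measure, $|\nu(I)|\le C(h+h^{1/2-\beta}\|K\nu\|)$, which is (2.9).

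Cauchy–Schwarz gives $\|S_{j+1}\nu\|_\infty\le C(2^jh)^{\beta+1/2}$. By (2.9), $\nu$ is the derivative of a periodic function bounded by $Ch$, so also $\|S_{j+1}\nu\|_\infty\le C2^jh$. Therefore
$$|K\nu(x)|\le\sum_j\|D_jk(x,\cdot)\|_1\|S_{j+1}\nu\|_\infty\le Ch^\beta .$$
As $2\beta/(2\beta+1)>2/3$ and $\|K\nu\|\le C$, (2.10) follows. □

Next we introduce a Gaussian problem. Let $q$ be a positive Lipschitz function on $\mathcal X$. We take $q=p_0$ except in Example 4.4, but Lemmas 2.3–2.5 hold for any $q$. Put
$$L=q^{-1/2}K,\qquad L_s=\tau_sL\tau_{-s},\quad 0<s\le1 .$$
Both operators satisfy (2.1), and $\|(L_s-L)\nu\|\le Cs\|\nu\|_{(-\beta)}$. By duality, $\|L_s^*z\|_{(\beta)}\le C\|z\|$ and $\|(L_s-L)^*z\|_{(\beta)}\le Cs\|z\|$.

Let $W$ be white noise on $\mathcal X$. For absolutely continuous $\varphi$, define $W(\varphi)$ pathwise by integration by parts. If $R$ is one of $L$, $L_s$, $L_s-L$, put $Z_R(y)=W(R\delta_y)$. By (2.8), $Z_R$ is continuous and $W(R\nu)=\int Z_R\,d\nu$.

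Let $\tilde F$ minimize
$$\tfrac12\|L(F-F_0)\|^2-\epsilon W(L(F-F_0))\tag{2.11}$$
over $\Lambda$. It exists by compactness and is unique by strict convexity. Write
$$v=L(\tilde F-F_0),\qquad B=Ev .$$
The first order conditions say that, for a random constant $\kappa$,
$$w=L^*v-\epsilon Z_L-\kappa\ \text{ is nonnegative and vanishes on the support of }\tilde F .\tag{2.12}$$

If $W$ is replaced by $W+\langle z,\cdot\rangle$, adding the two variational inequalities shows that $v$ changes by at most $\epsilon\|z\|$. Gaussian concentration for functionals that are Lipschitz under such shifts (Bogachev (1998), Section 4.5) gives
$$\mathbf P\big(\langle z,v-B\rangle\ge T\epsilon\big)\le e^{-T^2/2}\qquad\text{for }\|z\|=1,\ T>0 .\tag{2.13}$$

**Lemma 2.3.** *Let $(R,\sigma)$ be $(L,1)$ or $(L_s-L,s)$. For each $M\ge1$ we can write $Z_R=Z^{\rm lo}+Z^{\rm hi}$ with*
$$\|Z^{\rm lo}\|_{(\beta)}\preceq\sigma M^{1/2},\qquad\|Z^{\rm hi}\|_\infty\preceq\sigma M^{1/2-\beta}\log(2M).\tag{2.14}$$
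*There is a random variable $U\preceq\sigma^\gamma\delta_n$ such that, for all $\nu$ of total variation at most 4,*
$$\epsilon|W(R\nu)|\le U\|\nu\|_{(-\beta)}+U^2 .\tag{2.15}$$
*Moreover,*
$$\|v\|^2+\int w\,dF_0\preceq\delta_n^2 .\tag{2.16}$$

*Proof.* Take $Z^{\rm lo}=S_jZ_R$, where $2^j\le M<2^{j+1}$. The Gaussian variables $c_m(Z_R)$ satisfy $c_m(Z_R)\preceq\sigma(1\vee|m|)^{-\beta}$, which gives the first bound.

The variable $D_iZ_R(y)=W(RD_i\delta_y)$ has standard deviation at most $C\s igma2^{i(1/2-\beta)}$. The supremum of a trigonometric polynomial of degree $2^{i+1}$ is at most twice its maximum modulus on a grid of $C2^i$ points. Hence $\|D_iZ_R\|_\infty\preceq\sigma2^{i(1/2-\beta)}\sqrt i$. Summing over $i>j$ gives the second bound.

Now $|W(R\nu)|\le\|Z^{\rm lo}\|_{(\beta)}\|\nu\|_{(-\beta)}+4\|Z^{\rm hi}\|_\infty$. The choice $M=(\sigma\epsilon)^{-2/(2\beta+1)}$ yields (2.15), with
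$$U\preceq(\sigma\epsilon)^{2\beta/(2\beta+1)}\log(n/\sigma)\le C\sigma^\gamma\delta_n .$$
Finally, integrating (2.12) against $\tilde F-F_0$ gives $\|v\|^2+\int w\,dF_0=\epsilon W(v)$. Apply (2.15). □

**Lemma 2.4.** *Let $g=g_1+g_2$, with $g_1\in H^\beta$ and $g_2$ continuous. If $g$ has a zero in each of the $N$ arcs $[l/N,(l+1)/N]$, then*
$$\|g\|\le C\big(N^{-\beta}|g_1|_{(\beta)}+\|g_2\|_\infty\big).$$

*Proof.* On each arc, compare $g_1$ with its value at a zero of $g$, which is at most $\|g_2\|_\infty$ in modulus. This gives
$$\|g_1\|\le\|g_2\|_\infty+N^{-1}\|g_1'\|\le\|g_2\|_\infty+2\pi N^{-1}\|g_1\|^{1-1/\beta}|g_1|_{(\beta)}^{1/\beta}.$$
Young's inequality finishes the proof. □

The next lemma is the main step.

**Lemma 2.5.** *The bias satisfies $\|B\|=o(\epsilon)$.*

*Proof. Step 1: the rotated problem.* Let $\tilde F_s$ and $w_s$ be defined by (2.11) and (2.12), with $(L,F_0)$ replaced by $(L_s,\tau_sF_0)$ but with the same noise $W$. Put $R=L_s-L$ and
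$$g=w_s-w,\qquad\nu=(\tilde F_s-\tau_sF_0)-(\tilde F-F_0),\qquad t=\|L_s\nu\| .$$
Then
$$g=L_s^*L_s\nu+(L_s^*R+R^*L)(\tilde F-F_0)-\epsilon Z_R+\text{constant}.\tag{2.17}$$
The first two terms have $H^\beta$-norm at most $Ct$ and $Cs\|v\|$ respectively.

By (2.12),
$$\int g\,d(\tilde F_s-\tilde F)=-\int w\,d\tilde F_s-\int w_s\,d\tilde F\le0,$$
so $\int g\,d\nu\le\langle g,f_0-\tau_sf_0\rangle$. Since $\nu$ has total mass zero, (2.17) and (2.15) give
$$\int g\,d\nu\ge t^2-C(s\|v\|+U)t-U^2 .$$
Consequently,
$$t^2\le C(s^2\|v\|^2+U^2)+2\langle g,f_0-\tau_sf_0\rangle .\tag{2.18}$$

Let $\phi=Ew=L^*B-E\kappa$. White noise is rotation invariant, so $w_s$ has the law of $\tau_sw$. Thus $Eg=\tau_s\phi-\phi$. We claim that
$$|\tau_s\phi-\phi|_{(\beta)}\le CE(t+s\|v\|),\qquad\|B\|\le C|\phi|_{(\beta)} .\tag{2.19}$$
The first inequality follows from (2.17) and $EZ_R=0$. For the second, note that $B=L\bar\nu$, where $\bar\nu=E\tilde F-F_0$ has mass zero. Hence $\|B\|^2=\int\phi\,d\bar\nu\le C|\phi|_{(\beta)}\|B\|$.

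*Step 2: the bias controls the gaps.* Put $\rho=\|B\|+\epsilon\log^2n$. By (2.16), $\rho\to0$.

Given an arc $I$ of length $1/\lambda$, rescale a fixed smooth bump to obtain $\psi\ge0$, supported in $I$, with $\int\psi\,dF_0\ge c/\lambda$ and $\|\psi\|_{(\beta)}\le C\lambda^{\beta-1/2}$. By (2.1), there is a $z$ with $L^*z=-\psi$ and $\|z\|\le C\lambda^{\beta-1/2}$. If $\tilde F(I)=0$, then
$$\frac{\langle z,v\rangle}{\|z\|}=\frac{\int\psi\,dF_0}{\|z\|}\ge c_0\lambda^{-\beta-1/2},$$
for a fixed $c_0>0$.

From now on, $\lambda$ is the largest integer with $c_0\lambda^{-\beta-1/2}\ge\rho$. By (2.13), each arc of length $1/\lambda$ has $\tilde F$-measure zero with probability at most $\exp(-\frac12\log^4n)$. The same holds for $\tilde F_s$, which has the law of $\tau_s\tilde F$. For large $n$ we have $\lambda\le n$ and
$$\lambda^{-\beta-1/2}\le C\rho,\qquad\delta_n+\epsilon\lambda^{1/2}\log(2\lambda)\le C\lambda^{-\beta}.\tag{2.20}$$

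Let $N=\lambda$ if both $\tilde F$ and $\tilde F_s$ charge all the arcs $[l/\lambda,(l+1)/\lambda]$, and let $N=1$ otherwise. A union bound gives $N^{-\beta}\preceq\lambda^{-\beta}$.

*Step 3: the gaps control the bias.* The continuous function $g$ is nonnegative on the support of $\tilde F$ and nonpositive on that of $\tilde F_s$. It therefore has a zero in each arc $[l/N,(l+1)/N]$. Apply Lemma 2.4 with $g_2=-\epsilon Z^{\rm hi}$, taking $M=\lambda$ in (2.14). By (2.16), (2.17) and (2.20),
$$\|g\|\le CN^{-\beta}t+Q,\qquad\text{where }Q\preceq s\lambda^{-2\beta}.$$

Condition 4 gives $\|f_0-\tau_sf_0\|\le Cs^\gamma$. Inserting both bounds in (2.18), we obtain
$$t\le C\big(s\|v\|+U+s^\gamma N^{-\beta}+(s^\gamma Q)^{1/2}\big)\preceq s^\gamma\lambda^{-\beta},$$
and then $\|g\|\preceq s^\gamma\lambda^{-2\beta}$. Taking expectations,
$$|\tau_s\phi-\phi|_{(\beta)}\le Cs^\gamma\lambda^{-\beta},\qquad\|\tau_s\phi-\phi\|\le Cs^\gamma\lambda^{-2\beta}.$$

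If $s=1/(4M)$ and $M\le|m|<2M$, then $|e^{2\pi ims}-1|\ge\sqrt2$. Therefore
$$\Big(\sum_{M\le|m|<2M}|m|^{2\beta}|c_m(\phi)|^2\Big)^{1/2}\le CM^{-\gamma}\lambda^{-\beta}\min\{1,(M/\lambda)^\beta\}.\tag{2.21}$$
Sum over $M=1,2,4,\dots$ and use (2.19) and (2.20):
$$\|B\|\le C\lambda^{-\beta-\gamma}\le C\rho^{\vartheta},\qquad\vartheta=\frac{\beta+\gamma}{\beta+1/2}>1 .$$
As $\rho\to0$, this gives $\|B\|\le\rho/2$ for large $n$. Hence $\rho\le2\epsilon\log^2n$, and $\|B\|\le C(\epsilon\log^2n)^\vartheta=o(\epsilon)$. □

We return to the likelihood, with $q=p_0$.

**Lemma 2.6.** *For each $n$, the sample and $W$ can be constructed on one probability space so that $\|p_{\hat F_n}-p_{\tilde F}\|=o_{\mathbf P}(\epsilon)$.*

*Proof.* Cut the circles and lay them end to end, and let $V(\varphi)$ denote total variation on the resulting interval. The random inequalities in this proof hold with probability tending to one, simultaneously for all $\varphi$ that are absolutely continuous on each circle.

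Komlós, Major and Tusnády (1975) couple the empirical distribution function with a Brownian bridge, with uniform error at most $Cn^{-1}\log n$. Realize this bridge as
$$\mathbb G(\varphi)=W(\sqrt{p_0}\,\varphi)-\xi\int\varphi\,dP,\qquad\xi=W(\sqrt{p_0}).$$
Integration by parts gives
$$\Big|\int\varphi\,d(P_n-P)-\epsilon\mathbb G(\varphi)\Big|\le Cn^{-1}\log n\;V(\varphi).\tag{2.22}$$

Let $1/h$ be an integer of order $n^{1/3}$ or $n^{3/5}$. The coupling and the modulus of continuity of the bridge show that $|(P_n-P)(I)|\le\sqrt{h/n}\,\log n$ for all intervals with $P(I)\le h$. Partition the sample space into intervals of probability $h$. On each of them, subtract the $P$-average of $\varphi$ and integrate by parts. This yields
$$\Big|\int\varphi\,d(P_n-P)\Big|\le\sqrt{h/n}\,\log n\Big(h^{-1}\int|\varphi|\,dP+2V(\varphi)\Big).\tag{2.23}$$

Write $\hat p=p_{\hat F_n}$ and $\hat u=\hat p-p_0$. The first order conditions for $\hat F_n$ say that
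$$\hat w(y)=1-\int\frac{k(x,y)}{\hat p(x)}\,dP_n(x)$$
is nonnegative and vanishes on the support of $\hat F_n$. As in Van de Geer (1993, 1997), we compare with the average of $\hat p$ and $p_0$. The function $r=\hat u/(\hat p+p_0)$ satisfies $2r\ge1-p_0/\hat p$ and $2\int r\,dP=-\int\hat u^2/(\hat p+p_0)\,d\mu$. Hence
$$\int\frac{\hat u^2}{\hat p+p_0}\,d\mu+\int\hat w\,dF_0\le2\int r\,d(P_n-P).$$
Here $V(r)\le C$, and $(\int|r|\,dP)^2$ is at most the first integral on the left. So (2.23), with $h$ of order $n^{-1/3}$, and (2.10) give
$$\|\hat u\|^2+\int\hat w\,dF_0\le Cn^{-2/3}\log^2n,\qquad\|\hat u\|_\infty\le Cn^{-2/9}\log n .\tag{2.24}$$
In particular, $\hat p$ is bounded away from zero.

Define the error $e(\varphi)$ in the linearized score by
$$\int\varphi\,d\mu-\int\frac\varphi{\hat p}\,dP_n=\int\frac{\varphi\hat u}{p_0}\,d\mu-\epsilon\mathbb G(\varphi/p_0)+e(\varphi).\tag{2.25}$$
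Explicitly,
$$e(\varphi)=-\int\frac{\varphi\hat u^2}{\hat pp_0}\,d\mu+\int\frac{\varphi\hat u}{\hat pp_0}\,d(P_n-P)-\Big[\int\frac\varphi{p_0}\,d(P_n-P)-\epsilon\mathbb G(\varphi/p_0)\Big].$$
The first term is at most $C\|\varphi\|\|\hat u\|\|\hat u\|_\infty$ in modulus. The integrand of the second has $L_1$-norm at most $C\|\varphi\|\|\hat u\|$ and variation at most $C(\|\varphi\|_\infty+\|\hat u\|_\infty\|\varphi'\|_1)$. Apply (2.23) to it with $h$ of order $n^{-3/5}$, and apply (2.22) to the third term. The result is
$$|e(\varphi)|\le C\log^2n\,\big(n^{-8/15}\|\varphi\|+n^{-4/5}\|\varphi\|_\infty+n^{-1}\|\varphi'\|_1\big).\tag{2.26}$$

Now take $\varphi=\Delta=\hat p-p_{\tilde F}$. The left side of (2.25) equals $-\int\hat w\,d\tilde F\le0$. Since $\int\Delta\,d\mu=0$, we also have
$$\int\frac{\Delta\,(p_{\tilde F}-p_0)}{p_0}\,d\mu-\epsilon\mathbb G(\Delta/p_0)=\int w\,d\hat F_n\ge0 .$$
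Subtracting gives $\int\Delta^2/p_0\,d\mu\le|e(\Delta)|$.

By (2.16), (2.24) and Lemma 2.2, $\|\Delta\|_\infty\le Cn^{-2/9}\log n$ and $\|\Delta'\|_1\le n^{-c}$. Since $8/15>1/2$ and $4/5+2/9>1$, (2.26) gives $\|\Delta\|^2\le n^{-1/2-c}\|\Delta\|+n^{-1-c}$. □

*Proof of Theorem 2.1.* Let $\hat v=L(\hat F_n-F_0)$. Lemmas 2.5 and 2.6 show that
$$\|\hat v-v\|+\|B\|=o_{\mathbf P}(\epsilon).\tag{2.27}$$
By (2.4), $\hat\theta_n-\theta_0=\langle z_a,\hat v\rangle$ for $a\in H^\beta$.

(i) For $z\in\mathcal T$, put
$$\Gamma_n(z)=\epsilon^{-1}\Big(\langle z,v\rangle-\int zp_0^{-1/2}\,d(P_n-P)\Big).$$
This is linear in $z$. By (2.13) and Lemma 2.5, $E\Gamma_n(z)^2\le C\|z\|^2$. It therefore suffices to show that $\Gamma_n(z)\to0$ in probability for a dense set of $z$.

The functions $z=L(hF_0)$, with $h$ bounded and $\int h\,dF_0=0$, are dense in $\mathcal T$, because $hf_0$ can be any trigonometric polynomial with mean zero. For such $z$, (2.22) and (2.12) give
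$$\epsilon\Gamma_n(z)=\langle z,v\rangle-\epsilon W(z)+o_{\mathbf P}(\epsilon)=\int wh\,dF_0+o_{\mathbf P}(\epsilon).$$
Since $w\ge0$, the last integral is $O_{\mathbf P}(\delta_n^2)=o_{\mathbf P}(\epsilon)$ by (2.16).

(ii) Tightness of the Gaussian process implies that $\{z_a:a\in\mathcal F\}$ is totally bounded and that $E\sup_{z\in\mathcal S_r}W(z)\to0$ as $r\to0$. Here $\mathcal S_r$ is the symmetric set of differences $z_a-z_{a'}$ of norm at most $r$. By Talagrand's (1987) comparison theorem, the sub-Gaussian increment bound (2.13) implies
$$E\sup_{z\in\mathcal S_r}\epsilon^{-1}\langle z,v-B\rangle\le C\,E\sup_{z\in\mathcal S_r}W(z),$$
with a universal constant. Together with (2.27), this is asymptotic equicontinuity. Part (i) supplies the finite-dimensional limits.

(iii) We may assume $\mathcal C_n$ is nonempty. The convex set $\{L(F-F_0):F\in\mathcal C_n\}$ has distance at least $T\epsilon$ from the origin. It therefore lies in a half-space $\{\langle z_n,\cdot\rangle\ge T\epsilon\}$, with $z_n$ a non-random unit vector. Now (2.6) follows from (2.13) and (2.27). To obtain (2.7), apply it to the two convex sets
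$$\Big\{F:\ \pm\int a_n\,d(F-F_0)>\omega_{a_n}(T\epsilon)\Big\}.\qquad\Box$$

## 3. Comments on conditions 1–4

### 3.1. On Conditions 1–3

For convolutions, these conditions can be read from the Fourier coefficients.

**Lemma 3.1.** *Let $J=1$ and $k(x,y)=k(x-y)$. Suppose that for some $\beta>1$ and all $m\ge1$,*
$$cm^{-\beta}\le|c_m(k)|\le Cm^{-\beta},\qquad|c_{m+1}(k)-c_m(k)|\le Cm^{-\beta-1}.$$
*Then Conditions 1–3 hold for the continuous version of $k$.*

*Proof.* Condition 1 follows from Parseval's identity, and the left side of (2.3) is zero. Cauchy–Schwarz on $\{|y|\le2^{-j}\}$ and on its complement gives
$$\|D_jk\|_1\le C2^{-j/2}\|D_jk\|+C2^{j/2}\|(e^{2\pi iy}-1)D_jk\| .$$
The two functions on the right have $O(2^j)$ nonzero Fourier coefficients, of order $2^{-j\beta}$ and $2^{-j(\beta+1)}$ respectively. So $\|D_jk\|_1\le C2^{-j\beta}$. This implies $k'\in L_1$, which gives the rest of (2.2). □

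The restriction $\beta>1$ matters most in Lemma 2.6, where it makes $\|\Delta'\|_1$ small. Kernels of order one, which include the three examples of Van de Geer (1997), are not covered. Latent variables of higher dimension are not covered either. Example 4.4 shows that periodicity can sometimes be removed for functionals that stay away from the boundary of the support.

### 3.2. On Condition 4

The threshold $1/2$ is sharp for every kernel considered in Section 2. The reason is close to the obstruction to plug-in estimation found by Bickel and Ritov (2003): an estimator with small $L_2$-error must ignore most high frequencies. The endpoint $\gamma=1/2$ is left open.

**Theorem 3.2.** *Suppose that Conditions 1–3 hold. There exist a density $f_0\ge1/2$, Hölder continuous of every order below $1/2$, and a function $a\in H^\beta$, such that $\sqrt n(\hat\theta_n-\theta_0)$ is not bounded in probability.*

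*Proof.* Write $a_m(y)=m^{-\beta}\cos2\pi my$. Starting from $f^{(0)}=1$ and $n_0=1$, we construct densities $f^{(j)}>1/2$ that are trigonometric polynomials.

Suppose the data come from $f^{(j-1)}$. By (2.16) and Lemma 2.6, the event
$$E_n=\{\|\hat F_n-f^{(j-1)}\|_{(-\beta)}\le\delta_n\log n\}$$
has probability tending to one. Let $M=\lceil n\delta_n^2\log^3n\rceil$, which eventually exceeds the degree of $f^{(j-1)}$. Averaging over $M\le m<2M$, we find a non-random $m=m(n)$ with
$$E\Big[\Big(\int a_m\,d\hat F_n\Big)^21_{E_n}\Big]\le\frac1{n\log n}.$$
Thus $\sqrt n\int a_m\,d\hat F_n\to0$ in probability.

Consider the density
$$f_n=f^{(j-1)}+2j^2n^{-1/2}m^\beta\cos2\pi my .$$
Since $m\le Cn^{1/(2\beta+1)}\log^5n$, the added term tends to zero in every Hölder norm of order below $1/2$. By (2.1), the $\chi^2$-divergence between the two mixtures is $O(1/n)$. By contiguity, $\sqrt n\int a_m\,d\hat F_n\to0$ in probability under $f_n$ too. However, $\sqrt n\int a_mf_n=j^2$.

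Choose $n_j>n_{j-1}$, and put $f^{(j)}=f_{n_j}$ and $m_j=m(n_j)$. We take $n_j$ so large that:

- $m_j$ exceeds the degree of $f^{(j-1)}$;
- the added term has Hölder norm of order $j/(2j+2)$ at most $2^{-j-1}/n_{j-1}$;
- under $f^{(j)}$, $\sqrt{n_j}\,|\int a_{m_j}\,d\hat F_{n_j}|\le1$ with probability at least $1-1/j$.

The limit $f_0$ is at least $1/2$ and has the stated smoothness. Also $n_j\|f_0-f^{(j)}\|_1\to0$. Hence, under $f_0$, with probability tending to one,
$$\sqrt{n_j}\,\Big|\int a_{m_j}\,d(\hat F_{n_j}-F_0)\Big|\ge j^2-1 .$$

Let $a=\sum_j\sigma_jj^{-1}a_{m_j}$, with independent random signs $\sigma_j$. Always $a\in H^\beta$. On the last event, and given the other signs, at least one value of $\sigma_j$ makes $\sqrt{n_j}|\hat\theta_{n_j}-\theta_0|\ge j-1$. By Fatou's lemma, some fixed sequence of signs satisfies
$$\limsup_j\mathbf P\big(\sqrt{n_j}\,|\hat\theta_{n_j}-\theta_0|\ge j-1\big)\ge\tfrac12 .\qquad\Box$$

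## 4. Examples

### Example 4.1: ordinary smooth errors

Let $X=Y+Z$ modulo 1, with $Z$ independent of $Y$, and assume Condition 4. Lemma 3.1 applies to Laplace errors ($\beta=2$), to gamma errors of any shape $\beta>1$, and to symmetrized gamma errors with characteristic function $(1+t^2)^{-\beta/2}$, $\beta>1$. The scale of $Z$ is arbitrary.

For instance, $a(y)=|\sin\pi y|^r$ is estimated efficiently for every $r>\beta-1/2$. Indicators of arcs are not differentiable, but (2.7) and (2.9) give
$$\hat F_n(I)-F_0(I)=O_{\mathbf P}(n^{-1/(2\beta+1)}).$$

### Example 4.2: several instruments

Given $Y=y$, instrument $l\in\{1,\dots,J\}$ is selected with known probability $\pi_l(y)$. We observe $l$ and a measurement with error density $k_l$, so that
$$k((x,l),y)=\pi_l(y)\,k_l(x-y).$$
Suppose each $\pi_l$ is positive and infinitely differentiable, and each $k_l$ satisfies the assumptions of Lemma 3.1 with exponent $\beta_l$.

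Multiplication by a smooth function is bounded on Sobolev spaces and on the Besov space $B^\beta_{1,\infty}$ appearing in (2.2), with norm controlled by finitely many derivatives. Applying this to $\pi_l$, $1/\pi_l$ and $\tau_s\pi_l-\pi_l$ verifies Conditions 1–3 with $\beta=\min_l\beta_l$.

For $J\ge2$, equation (1.1) has infinitely many solutions whenever it has one. Under Condition 4, (2.5) shows that maximum likelihood always selects the one with smallest variance.

### Example 4.3: analytic errors

Let $J=1$ and $k(x,y)=k(x-y)$, and write $\varrho_m=|c_m(k)|$. Suppose that for some $\varrho<1$,
$$0<\varrho_{m+1}\le\varrho\,\varrho_m,\qquad m\ge0 .\tag{4.1}$$
This covers wrapped normal, wrapped Cauchy and von Mises errors.

**Lemma 4.1.** *Assume (4.1), and let $f_0$ be positive and $C^2$. Then Theorem 2.1 holds with $H^\beta$ replaced by the space of continuous $a$ with $\sum_m|c_m(a)|^2/\varrho_m^2<\infty$, that is, by all differentiable functionals.*

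*Proof.* In the norms indexed by $\pm\beta$, replace $(1\vee|m|)^\beta$ by $1/\varrho_m$. Then (2.1) and (2.3) hold. The mixtures are bounded in $C^2$, so interpolation gives (2.10), and (2.8) with exponent $1/2$. Beyond these facts, the proofs of Lemma 2.6 and Theorem 2.1 need only
$$\|v\|=o_{\mathbf P}(n^{-1/3}),\qquad\int w\,dF_0=o_{\mathbf P}(\epsilon),\qquad\|B\|=o(\epsilon).$$

Let $M$ be the largest $m$ with $\varrho_m\ge\epsilon$. Then $M\to\infty$ and $M=O(\log n)$. In the notation of Lemma 2.3, $c_m(Z_R)\preceq\sigma\varrho_m$. Split the Fourier series of $Z_R$ at $M'=M+C\log(e/\sigma)$, chosen so that $\sum_{|m|>M'}\varrho_m\le C\sigma\epsilon$. This gives (2.15) with
$$U\preceq\sigma\epsilon\sqrt{M'}\le C\sigma^{3/4}\epsilon\sqrt M .$$
As before, $\|v\|^2+\int w\,dF_0\preceq M\epsilon^2$. In particular, the nonnegative function $\phi=Ew$ has $\|\phi\|_1\le CM\epsilon^2$.

Step 1 of the proof of Lemma 2.5 applies unchanged. Here
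$$E\langle g,f_0-\tau_sf_0\rangle=\langle\phi,\tau_sf_0+\tau_{-s}f_0-2f_0\rangle\le Cs^2M\epsilon^2 .$$
Thus (2.18) and (2.19) give $|\tau_s\phi-\phi|_{(\beta)}^2\le Cs^{3/2}M\epsilon^2$. Choosing $s$ on dyadic blocks as for (2.21), we get
$$\sum_{|m|\ge M/2}|c_m(\phi)|^2/\varrho_m^2\le CM^{-1/2}\epsilon^2 .$$
For $|m|<M/2$ we have $|c_m(\phi)|\le CM\epsilon^2$ and $\varrho_m\ge\epsilon\varrho^{-M/2}$. These terms contribute at most $CM^3\varrho^M\epsilon^2$. By (2.19), $\|B\|=o(\epsilon)$. □

### Example 4.4: Laplace errors on the real line

Let $k(x,y)=\frac12e^{-|x-y|}$, and let $\hat F_n$ maximize the likelihood over all distributions on $\mathbb R$. With $\mathcal D=1-d^2/dx^2$ we have $\mathcal Dp_F=F$. A compactly supported continuous $a$ satisfies (1.1) exactly when $a\in H^2(\mathbb R)$, and then $b=\mathcal Da$ is a solution.

We transfer the result from the circle by cutting off the first order conditions. A related use of local perturbations, for local Hellinger rates in Gaussian and Poisson mixtures, appears in Han, Martínez León and Qian (2026).

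**Theorem 4.2.** *Let $F_0$ have compact support. Suppose that on an open interval $I$ it has a positive continuous density that is locally in $H^\gamma$ for some $\gamma>1/2$. Then, for every $a\in H^2(\mathbb R)$ with compact support in $I$,*
$$\hat\theta_n-\theta_0=\int(a-a'')\,d(P_n-P)+o_{\mathbf P}(n^{-1/2}),$$
*and $\hat\theta_n$ is efficient.*

*Proof.* We show that $\int b\hat u\,dx=\int b\,d(P_n-P)+o_{\mathbf P}(\epsilon)$ for every $b\in L_2$ with compact support in $I$. Splitting $b$ into pieces, we may assume that its support lies in the interior of a compact interval $I_0\subset I$ of length below $1/2$. Random inequalities again hold with probability tending to one.

Both $\log\hat p$ and $\log p_0$ are 1-Lipschitz. On either side of the support of $F_0$, $p_0$ is a multiple of $e^{\pm x}$, so $\hat p/p_0$ is monotone there. Hence $r=\hat u/(\hat p+p_0)$ has $V(r)\le C$, and $\hat u$ is Lipschitz. The arguments of Lemma 2.6 therefore give (2.24), and also (2.25) and (2.26) for $\varphi$ supported in $I_0$.

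Identify $I_0$ with an arc of $\mathbb T$. Extend $f_0|_{I_0}$ to a positive probability density $f^\circ\in H^\gamma(\mathbb T)$, and $p_0|_{I_0}$ to a positive Lipschitz function $q$. Extend the coupled white noise from $I_0$ to $\mathbb T$. Consider problem (2.11) for $f^\circ$, $q$ and the wrapped Laplace kernel. Integrating (2.12) over $\mathbb T$ gives
$$\kappa=\langle q^{-1/2},v\rangle-\epsilon W(q^{-1/2})-\|w\|_1 .$$
So $\kappa\preceq\epsilon$, by (2.13), (2.16) and Lemma 2.5.

On $I_0$ put
$$\kappa^*=\kappa+\epsilon\xi,\qquad u^*=\sqrt q\,v-\kappa^*p_0,\qquad\Delta=\hat u-u^*,\qquad g=\hat w-w .$$
Both $\Delta$ and $g$ are in $H^1(I_0)$. For $\varphi\in H^1_0(I_0)$, (2.12) gives
$$\langle\mathcal Dw,\varphi\rangle=\int\frac{\varphi u^*}{p_0}\,dx-\epsilon\mathbb G(\varphi/p_0).\tag{4.2}$$
The left side of (2.25) is $\langle\mathcal D\hat w,\varphi\rangle$. Thus, as distributions inside $I_0$,
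$$\mathcal Dg=\Delta/p_0+e,\qquad\mathcal D\Delta=\hat F_n-\tilde F+\kappa^*f_0 .\tag{4.3}$$

On $I_0$ we have $\|g\|_1\le Cn^{-2/3}\log^2n$ and $\|\Delta\|\le Cn^{-1/3}\log n$. The supremum and the variation of $\Delta'$ are at most $C$. By interpolation, $\|\Delta\|_\infty\le Cn^{-2/9}\log n$ and $\|\Delta'\|_1\le Cn^{-1/6}\log n$.

Take fixed intervals $I_0\supset I_1\supset\cdots\supset I_m$, each in the interior of the previous one, with $I_m$ containing the support of $b$. Put $t_j=\|\Delta\|_{L_2(I_j)}$. Let $\zeta\ge0$ be smooth, supported inside $I_j$, and equal to 1 on $I_{j+1}$. The first order conditions give $\int\zeta g\,d(\hat F_n-\tilde F)\le0$. Moreover,
$$\langle\mathcal Dg,\zeta\Delta\rangle-\langle\mathcal D\Delta,\zeta g\rangle=\int(2\zeta'g'+\zeta''g)\Delta\,dx .$$
With (4.3) and (2.26), this yields
$$ct_{j+1}^2\le C|\kappa^*|\|g\|_1+|e(\zeta\Delta)|+Ct_j\|g\|_{H^1(I_j)}\le n^{-1-c}+n^{-1/2-c}t_j+Ct_j\|g\|_{H^1(I_j)} .\tag{4.4}$$

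It remains to bound $\|g\|_{H^1(I_j)}$. By (2.26) and the Riesz theorem, there is $g_2\in H^1_0(I_j)$ with $-g_2''=e$ and $\|g_2\|_{H^1}\le Cn^{-8/15}\log^2n$. Then $g_1=g-g_2$ satisfies $g_1''=g-\Delta/p_0$. On $I_j$, apply the interpolation inequality
$$\|g_1\|_{H^1}\le C\big(h\|g_1''\|+h^{-3/2}\|g_1\|_1\big)$$
with $h=n^{-1/60}$. Since $8/15-1/40>1/2$, absorbing the term $h\|g\|$ gives
$$\|g\|_{H^1(I_j)}\le Cn^{-1/60}t_j+n^{-1/2-c}.$$
Now (4.4) implies $t_{j+1}^2\le Cn^{-c}(t_j^2+n^{-1})$, with an exponent $c$ that does not depend on the intervals. For a large enough fixed $m$, $t_m=o_{\mathbf P}(\epsilon)$. So we may replace $\hat u$ by $u^*$.

The variable $\epsilon^{-1}(\int bu^*\,dx-\int b\,d(P_n-P))$ is linear in $b\in L_2(I_0)$. By (2.13) and Lemma 2.5, its second moment is at most $C\|b\|^2$. If $bp_0$ is smooth and supported inside $I_0$, then (4.2), (2.22) and (2.16) show that it equals
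$$\epsilon^{-1}\int w\,\mathcal D(bp_0)\,dx+o_{\mathbf P}(1)=o_{\mathbf P}(1).$$
Such functions $b$ are dense, which proves the expansion.

Each of these functions equals $E(h(Y)|X)$ for the bounded function $h=\mathcal D(bp_0)/f_0$. Hence $a-a''-\theta_0$ lies in the closed linear span of the scores, and it is the efficient influence curve. □
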